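# How Flat Can Partial Model Personalization Be? Tight KŁ Exponents and the Worst-Case Rate of FedAPM

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with partial model personalization, $m$ clients share $p$ parameters and each keeps $q$ parameters of its own. The convergence rate of FedAPM, an ADMM method for this setting, is stated in terms of an unspecified Kurdyka–Łojasiewicz (KŁ) exponent $\theta$. General bounds on $N=1/(1-\theta)$ are exponential in $m$. We determine the worst case for least-squares losses with linear personalized heads and features of degree $d$ in the shared parameters. For every choice of client weights,
$$2\,\bigl(d\lfloor 1+mq/p\rfloor\bigr)^p\;\le\;N_{\max}\;\le\;\bigl(4e\,d\,(1+mq/p)\bigr)^p .$$
Thus $N_{\max}=\Theta(m^p)$ for a fixed model size, whereas without personalization it is bounded independently of $m$. Growth of order $m^{p-1}$ already occurs in rank-one linear representation learning, with all covariances arbitrarily close to the identity. FedAPM realizes these exponents. On our instances, from an open set of initial points and under any client schedule, its shared model has error $\Theta(k^{-1/(N-2)})$ after $k$ epochs. Hence no polynomial rate for its iterates holds uniformly in the number of clients.

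**Keywords:** Federated learning, partial model personalization, ADMM, KŁ exponent, lower bounds.

## 1 Introduction

Clients in federated learning (FL) often hold data that no single model fits well. *Partial model personalization* [2, 3] gives each client a private part of the model, typically a linear head, and trains the rest jointly. The model on each device stays small, but the joint problem gains variables with every new client.

Zhu et al. [1] proposed FedAPM for this problem. Their Theorem 3 gives finite, linear or sublinear convergence according to the KŁ exponent $\theta$ of a Lyapunov function, which they do not estimate. Write $\theta=1-1/N$ and call $N$ the *KŁ order*. For $N>2$, their bound on the Lyapunov gap is $O(t^{-N/(N-2)})$, and the corresponding KŁ rate for iterates is $O(t^{-1/(N-2)})$ [4]. The strength of the theorem therefore depends on how large $N$ can be.

Without personalization, an average of polynomial losses has the same degree and dimension as one loss, so $N$ is bounded independently of $m$. With personalization there are $mq+p$ variables, and general bounds become exponential in $m$ [5, 6]. The examples behind those bounds link all variables in a chain, whereas personalized variables interact only through the shared model. It is thus unclear whether $N$ grows with $m$ at all.

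Our main contribution is to show that, for linear heads, it grows polynomially, with degree equal to the number of shared parameters. We construct ridge-regularized least-squares instances with large $N$ (Theorem 1) and prove an upper bound at every stationary point (Theorem 2). Together they determine $N_{\max}^{1/p}$ up to an absolute constant. For example, take $100$ clients, two shared parameters, scalar heads and quartic losses. The general bounds exceed $10^{48}$, while we obtain $5202\le N_{\max}\le 80002$.

We then show that the phenomenon occurs in the standard linear representation model under arbitrarily small covariate shift (Theorem 3).

Finally, a large exponent need not make an algorithm slow, so we analyze FedAPM directly. We prove matching upper and lower rates on our instances, allowing inexact local solves and arbitrary client selection (Theorem 4). The sublinear rate in [1] is attained, with $N$ as large as above.

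## 2 Related Work

**Effective Łojasiewicz inequalities.** For a polynomial of degree $D$ in $n$ variables, D'Acunto and Kurdyka [5] proved $N\le D(3D-3)^{n-1}$. Gwoździewicz [6] proved $N\le (D-1)^n+1$ at an isolated zero. See [7, 8] for semialgebraic versions and for the classical chain example, on which our instances are modeled. Polynomial dependence on the number of variables that occur quadratically is known for Betti numbers [11]. Our upper bound uses the normalized blow-up, as in [12]. The idea of bounding its multiplicities by a Bézout number comes from work on the effective Nullstellensatz [13].

**KŁ exponents of learning models.** Josz and Ouyang [9] obtain exponents $1/2$ and $3/4$ for matrix factorization and sensing. Elhishi, Roux and d'Aspremont [10] obtain the sharp order $2L$ for depth-$L$ factorization, and extend the upper bound to noiseless sensing. These values do not grow with the dimension. Theorem 3 shows that no such bound holds when the residual is nonzero, even for rank one and a nearly isometric operator. We know of no earlier published lower bound on the KŁ order of partially personalized models that grows with $m$.

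**Analysis of ADMM.** Exponents are transferred to merit functions of splitting methods in [17], and Proposition 1 is an elementary result of that kind. Lemma 1 adapts the descent estimate of [1], viewing the augmented Lagrangian as an envelope as in [18]. The relative error proof in [1] uses the optimality conditions of all clients in each round. To cover partial participation we instead use an induction on the number of active clients, in the spirit of [19]. We do not rely on the theorems of [1].

## 3 Preliminaries

### 3.1 Notations

| Notation | Description |
|---|---|
| $u\in\mathbb R^p$, with coordinates $u_j$ | The shared model |
| $v_i\in\mathbb R^q$, $V=(v_i)_{i\in[m]}$ | The personalized models |
| $\hat u_i,\ \pi_i,\ \xi_i$ | The local copy of $u$, dual variable and tolerance of client $i$ |
| $\alpha_i>0$, $\sum_i\alpha_i=1$ | The client weights |
| $\mathcal S^t$ | The clients selected in round $t$ |

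We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$. Such constants may change from line to line. They may depend on the instance and the hyperparameters, but not on the round.

### 3.2 Partial Model Personalization

Put $x=(V,u)$ and $F_i=\alpha_if_i$, where $f_i$ is the loss of client $i$. The objective and the augmented Lagrangian are
$$f(x)=\sum_{i=1}^m F_i(v_i,u),\qquad 
\mathcal L=\sum_{i=1}^m\Bigl[F_i(v_i,\hat u_i)+\langle\pi_i,\hat u_i-u\rangle+\frac\rho2\|\hat u_i-u\|^2\Bigr].$$

### 3.3 FedAPM

In round $t$ the server sets $u^t=\frac1m\sum_i(\hat u_i^t+\pi_i^t/\rho)$, which minimizes $\mathcal L$ in $u$. Each client $i\in\mathcal S^t$ then chooses
$$
\begin{aligned}
&v_i^{t+1}\in\operatorname*{argmin}_v\ F_i(v,\hat u_i^t)+\tfrac{\sigma_i}{2}\|v-v_i^t\|^2,\qquad 0\le\xi_i^{t+1}\le\mu_i\xi_i^t,\\
&\hat u_i^{t+1}\ \text{ with }\ \|\nabla_uF_i(v_i^{t+1},\hat u_i^{t+1})+\pi_i^t+\rho(\hat u_i^{t+1}-u^t)\|^2\le\xi_i^{t+1},\\
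&\pi_i^{t+1}=\pi_i^t+\rho(\hat u_i^{t+1}-u^t),
\end{aligned}\tag{1}
$$
where $\mu_i\in(0,1)$. The other clients keep their variables and tolerances. The $v_i$-update is in the form used in the proofs of [1].

### 3.4 KŁ Order

**Definition 1 (KŁ order).** Let $f$ be analytic near a stationary point $x^*$, and let $f^*=f(x^*)$. The KŁ order of $f$ at $x^*$ is the infimum of all $N\ge2$ such that
$$|f(x)-f^*|\le C\|\nabla f(x)\|^{N/(N-1)}\quad\text{near }x^*.\tag{2}$$

**Definition 2 (Valley).** For even $N$, the point $x^*$ is a *valley of order $N$* if $f-f^*=s^N+\|y\|^2$ in some analytic coordinates $(s,y)$ centered at $x^*$, with $s$ scalar.

A valley of order $N$ is a strict local minimizer with KŁ order $N$.

The Lyapunov function of [1] is $\mathcal L$ plus a term that depends only on the tolerances. The next result therefore identifies the exponent in their theorem with that of $f$.

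**Proposition 1.** *Let each $f_i$ be analytic near $(v_i^*,u^*)$, where $x^*$ is stationary for $f$. For every $\rho>0$, the KŁ order of $\mathcal L$ at the corresponding stationary point equals that of $f$ at $x^*$.*

All proofs are in the Appendix.

## 4 The Worst-Case KŁ Order

We first define the problem class, then give the hard instances and the matching upper bound, and finally discuss the mechanism.

### 4.1 Problem Formulation

For positive integers $m,p,q,d$, let $\mathcal C(m,p,q,d)$ be the class of instances in which every $f_i$ is a polynomial of degree at most $2$ in $v_i$ and at most $2d$ in $u$. It contains the least-squares losses
$$f_i(v,u)=\|A_i(u)v-b_i(u)\|^2+\lambda(\|v\|^2+\|u\|^2),\tag{3}$$
where the entries of $A_i$ and $b_i$ are polynomials of degree at most $d$. When $d=1$ and $\lambda>0$, both local subproblems of FedAPM are ridge regressions.

Fix any weights. Let $N_{\max}$ be the supremum of the KŁ order over all instances in the class and all their stationary points.

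### 4.2 Hard Instances and a Matching Bound

**Theorem 1 (Lower bound).** *Let $k_1,\dots,k_p\ge0$ be integers with sum $mq$. For any weights there are losses of the form (3), with $\lambda>0$, such that $f$ has a unique global minimizer, and this minimizer is a valley of order*
$$N=2d^{\,p}\prod_{j=1}^p(k_j+1).$$

**Theorem 2 (Upper bound).** *At every stationary point of every instance in $\mathcal C(m,p,q,d)$, inequality (2) holds with $N=\bar N$, where*
$$\bar N:=1+\sum_{j=0}^{p}\binom{mq}{j}\binom pj(4d)^j(2d-1)^{p-j}\;\le\;\bigl(4e\,d\,(1+mq/p)\bigr)^p .$$

Theorem 2 does not require the point to be isolated or minimal, nor the head Hessians to be invertible. Taking every $k_j\ge\lfloor mq/p\rfloor$ in Theorem 1 gives the bounds in the abstract. In particular, for all $m,p,q,d$,
$$\frac12\;\le\;\frac{N_{\max}^{1/p}}{d\,(1+mq/p)}\;\le\;4e .$$

### 4.3 Linear Representation Learning

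The rank-one case of the linear model of [3] is
$$f_i(v,u)=\|y_i-vX_iu\|^2,\qquad v\in\mathbb R,\quad u\in\mathbb R^p.\tag{4}$$

**Theorem 3.** *Let $p\ge2$, and fix any weights.*

a) *Let $k\ge1$, $m\ge p(p-1)(k+1)$ and $0<\delta<1$. There are $y_i\in\mathbb R^p$ and $X_i\in\mathbb R^{p\times p}$ with $\|X_i^\top X_i-I\|\le\delta$ such that $f$ has a global minimizer with $\|u^*\|=1$ and KŁ order $2k^{p-1}$. If $(\|u\|^2-1)^2$ is added to every loss, this point becomes a valley of the same order.*

b) *For any data, the KŁ order at a stationary point with $u^*\ne0$ is at most $\bigl(4e(1+\frac m{p-1})\bigr)^{p-1}$.*

For fixed $p$, the worst case is therefore $\Theta(m^{p-1})$ for every $\delta>0$. At $\delta=0$, eliminating the heads leaves a Rayleigh quotient. Its critical manifolds are nondegenerate, so the order is $2$ whenever $u^*\neq0$.

### 4.4 Discussions

Eliminating a linear head, as in variable projection [15], turns a polynomial loss into a rational function of $u$. Adding polynomials does not raise the degree, but adding rational functions with different poles does. Our instances give each head one term of a partial fraction expansion. A group of $k$ heads then forces $u_{j+1}$ to be proportional to $u_j^{d(k+1)}$ along the valley, and $p$ such groups multiply their degrees. If the head is shared instead, Theorem 2 applies with $m=1$ and the effect disappears.

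With one shared parameter, polynomial growth also holds for nonlinear heads.

**Proposition 2.** *Let $p=1$, and let the $f_i$ be arbitrary polynomials of degree at most $D$. At a stationary point where every $\nabla_v^2f_i$ is invertible, the KŁ order is at most $7m^2D^{4(q+1)}$.*

## 5 Convergence Analysis

### 5.1 Main Assumptions

**Assumption 1.** Each $f_i$ is nonnegative and has a Lipschitz gradient. In particular, $\nabla_uf_i$ is $L_u$-Lipschitz in $u$ and $L_{uv}$-Lipschitz in $v$. For all $i$,
$$\max\{3\alpha_iL_u,\,3\alpha_iL_{uv}\}\le\rho\le\tfrac{15}8\sigma_i .$$

**Assumption 2.** The point $x^*$ is a strict local minimizer of $f$. Each $f_i$ is analytic near $(v_i^*,u^*)$, and $\nabla_v^2f_i(v_i^*,u^*)\succ0$.

**Assumption 3.** Every client is selected infinitely often. The residuals $e_i:=\nabla_uF_i(v_i,\hat u_i)+\pi_i$ initially satisfy $\|e_i\|^2\le\xi_i$.

Assumption 1 covers all hyperparameters allowed in [1]. Our polynomial losses do not have globally Lipschitz gradients, so we truncate them outside a large ball (Lemma 4). This preserves the global minimizer and makes all three assumptions of [1] hold. The valleys of Theorems 1 and 3 satisfy Assumption 2.

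An *epoch* ends as soon as every client has been selected. Formally, $t_0=0$, and $t_{k+1}$ is the least $T$ with $\mathcal S^{t_k}\cup\dots\cup\mathcal S^{T-1}=[m]$.

### 5.2 Descent and Relative Error

By (1), the inequality $\|e_i\|^2\le\xi_i$ holds in every round. We describe client $i$ by
$$w_i=(v_i,\hat u_i,e_i,\eta_i),\qquad \eta_i=(\xi_i-\|e_i\|^2)^{1/2}.$$
We regard $\pi_i$, $\xi_i=\|e_i\|^2+\eta_i^2$, $u$ and $x=(V,u)$ as functions of $w=(w_i)_i$, defined for all real $\eta_i$. The state $w^*=(v_i^*,u^*,0,0)_i$ gives $x=x^*$. Define
$$G=\mathcal L+\gamma\sum_i\xi_i-f^*,\qquad \gamma=\max_i\frac{41}{\rho(1-\mu_i)},$$
$$R_i^2=\|\nabla_vF_i(v_i,\hat u_i)\|^2+\|\hat u_i-u\|^2+\xi_i,\qquad R^2=\sum_iR_i^2 .$$

**Lemma 1 (Sufficient descent).** *Under Assumptions 1 and 3,*
$$G(w^t)-G(w^{t+1})\ge c\Bigl(\|w^{t+1}-w^t\|^2+\sum_{i\in\mathcal S^t}R_i(w^t)^2\Bigr).$$

**Lemma 2 (Relative error over an epoch).** *Under Assumptions 1–3, the iterates stay in any prescribed ball about $w^*$ if $w^0$ is close enough to $w^*$. For such $w^0$, the values $E_k:=G(w^{t_k})$ satisfy*
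$$R(w^{t_k})^2+\max_{t_k\le t\le t_{k+1}}\|w^t-w^{t_k}\|^2\le C\,(E_k-E_{k+1}),$$
*with $C$ independent of the schedule.*

### 5.3 Convergence Rate

**Theorem 4.** *Suppose that Assumptions 1–3 hold, and let $t_k\le t\le t_{k+1}$.*

a) *If (2) holds with some $N>2$, then for all $w^0$ near $w^*$,*
$$\|x^t-x^*\|=O(k^{-1/(N-2)}),\qquad f(x^t)-f^*=O(k^{-N/(N-2)}).$$

b) *If $x^*$ is a valley of order $N\ge4$, there is a nonempty open set of initializations, containing states arbitrarily close to $w^*$, with the following property. For every schedule and all local solutions allowed by (1), as $k\to\infty$,*
$$\|u^t-u^*\|=\Theta(k^{-1/(N-2)}),\qquad f(x^t)-f^*=\Theta(k^{-N/(N-2)}).$$

Since $k\le t$, the lower bounds also hold with $t$ in place of $k$. If a fixed number of clients is sampled uniformly and independently in each round, the epoch lengths are i.i.d. with finite mean. Both bounds then hold in $t$ almost surely.

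The worst-case local rate of FedAPM's iterates on our class, at minimizers satisfying Assumption 2, is therefore $t^{-1/\Theta(m^p)}$ for fixed $p,q,d$. In the $100$-client example, accuracy $\varepsilon$ in the shared model takes $\Theta(\varepsilon^{-5200})$ rounds. For the objective gap, no rate $O(t^{-1-a})$ with $a>0$ holds for all $m$.

## 6 Conclusions and Future Work

For partial personalization with linear heads, we determined the worst-case KŁ order up to an absolute constant in the base, and showed that FedAPM attains the resulting slow rates. The hard instances have tuned coefficients, so they limit worst-case guarantees and say nothing about typical data. The rate lower bound concerns FedAPM, not every algorithm.

For nonlinear heads and $p\ge2$, we do not know whether the order is polynomial in $m$. This asks for multiplicity bounds for systems of sums of algebraic functions, and resembles a question of Koiran and Skomra on sparse curves [20].

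# Appendix

Section A.1 collects basic facts and proves Proposition 1. Sections A.2–A.5 prove the results of Section 4, and Sections A.6–A.8 prove those of Section 5.

## A.1 Some Useful Properties

We use the analytic Morse lemma with parameters. If $\nabla_yf(0,0)=0$ and $\nabla^2_yf(0,0)$ is invertible, a local change of the variable $y$, depending on $s$, writes $f(s,y)$ as $f(s,y(s))$ plus a nondegenerate quadratic form. Here $y(s)$ is the critical point of $f(s,\cdot)$ near $0$.

**Lemma 3.**

a) *The KŁ order is unchanged by analytic changes of coordinates, by adding unused variables, and by adding a nondegenerate quadratic form in new variables.*

b) *Suppose that $f-f^*\asymp\|y\|^2+\psi(s,y)^2$ in analytic coordinates centered at $x^*$, where $f$ and $\psi$ are analytic. If $\psi(s,0)$ vanishes to exact order $\beta\ge1$, then $x^*$ is a valley of order $2\beta$.*

*Proof.* a) The first two claims are immediate. For a nondegenerate form $Q(y)$ and $N\ge2$, we have $|Q|\le C\|\nabla Q\|^2\le C\|\nabla Q\|^{N/(N-1)}$ near $0$. So (2) passes from $f$ to $f+Q$. Setting $y=0$ gives the converse.

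b) Since $\psi(s,y)=\psi(s,0)+O(\|y\|)$, we have $f-f^*\asymp\|y\|^2+s^{2\beta}$. Hence $\nabla_y^2f(0,0)\succ0$, and the Morse lemma gives $f-f^*=\|\tilde y\|^2+g(s)$. The function $g(s)$ is the local minimum of $f(s,\cdot)-f^*$, so $g\asymp s^{2\beta}$. Thus $g=\tilde s^{2\beta}$ for an analytic coordinate $\tilde s$. ∎

*Proof of Proposition 1.* Put
$$z_i=\hat u_i-u,\qquad \pi_i'=\pi_i+\frac\rho2z_i+\int_0^1\nabla_uF_i(v_i,u+\tau z_i)\,d\tau .$$
Then $(V,u,z,\pi')$ are analytic coordinates, and $\mathcal L=f(V,u)+\sum_i\langle\pi_i',z_i\rangle$. The stationary point has $z=\pi'=0$. Apply Lemma 3a. ∎

**Lemma 4 (Truncation).** *Let the $f_i$ be nonnegative polynomials, and let $x^*$ be a global minimizer of $f$. There are nonnegative, coercive, semialgebraic losses with Lipschitz gradients that agree with the $f_i$ on any prescribed ball, and for which $x^*$ is still a global minimizer.*

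*Proof.* Enlarge the ball so that it is centered at $0$ and has every $(v_i^*,u^*)$ in its interior. Let $\chi\in[0,1]$ be a $C^2$ piecewise polynomial function of $\|v\|^2+\|u\|^2$ that equals $1$ on this ball and vanishes outside a larger concentric ball $\mathcal B'$. Take $K\ge\max_i\max_{\mathcal B'}f_i$ with $K>0$, and set
$$\tilde f_i=\chi f_i+(1-\chi)K(1+\|v\|^2+\|u\|^2).$$
Only minimality needs checking. If $(0,u)\in\mathcal B'$, then $\tilde f_i(v,u)\ge\min\{f_i(v,u),f_i(0,u)\}$ for all $i$, so the new objective is at least $f^*$. Otherwise every $\tilde f_i(v,u)\ge K\ge f^*$. ∎

## A.2 Proof of Theorem 1

**Lemma 5.** *Let $k\ge1$, and factor $1+z^{2k}=Q_1(z)\cdots Q_k(z)$ into monic real quadratics. There are real affine functions $a_l,b_l$ and a real polynomial $c_k$ of degree at most $2$ such that*
$$\frac{(y-z^{k+1})^2}{1+z^{2k}}=z^2+c_k(y)-\sum_{l=1}^k\frac{(a_l(z)y-b_l(z))^2}{Q_l(z)} .$$

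*Proof.* The roots of $1+z^{2k}$ are simple and nonreal. Let $\zeta_l$ be a root of $Q_l$, and choose $\omega_l\in\mathbb C$ with
$$\omega_l^2=-1\Big/\prod_{l'\ne l}Q_{l'}(\zeta_l).$$
Since $\zeta_l\notin\mathbb R$, there are real affine functions with $a_l(\zeta_l)=\omega_l$ and $b_l(\zeta_l)=\omega_l\zeta_l^{k+1}$. For real $y$, consider the rational function of $z$
$$T=\frac{(y-z^{k+1})^2}{1+z^{2k}}-z^2+\sum_l\frac{(a_ly-b_l)^2}{Q_l}.$$
Its residue at $\zeta_l$ vanishes by the choice of $\omega_l$. By conjugation, so does its residue at $\bar\zeta_l$. The first two terms sum to $(y^2-2yz^{k+1}-z^2)/(1+z^{2k})$, so $T$ is bounded at infinity. Hence $T$ is constant in $z$. Its value at $z=0$ is a polynomial $c_k(y)$ of degree at most $2$. ∎

**Construction.** Let $\epsilon>0$. Put $z_j=u_j^d$ and $y_j=\epsilon u_{j+1}$, with $u_{p+1}:=0$. Let $S_j=1+z_j^{2k_j}$ if $k_j\ge1$, and $S_j=1$ otherwise. Define
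$$\Phi(u)=\sum_{j=1}^p\frac{(y_j-z_j^{k_j+1})^2}{S_j},\qquad 
c(u)=\sum_{k_j\ge1}\bigl(z_j^2+c_{k_j}(y_j)\bigr)+\sum_{k_j=0}(y_j-z_j)^2 .$$
Apply Lemma 5 to every $j$ with $k_j\ge1$, and number the resulting fractions $l=1,\dots,mq$. This gives
$$\Phi=c-\sum_l P_l^2/Q_l,$$
where $Q_l=Q_l(z_j)>0$ and $P_l=a_l(z_j)y_j-b_l(z_j)$ for some $j=j(l)$.

Split the indices into sets $I_1,\dots,I_m$ of size $q$, and write $v_i=(h_l)_{l\in I_i}$. Set
$$f_i=K+c(u)+\alpha_i^{-1}\sum_{l\in I_i}\bigl(Q_lh_l^2-2P_lh_l\bigr).$$
Completing squares gives
$$f=K+\Phi(u)+\sum_lQ_l\,(h_l-P_l/Q_l)^2.\tag{5}$$

**The losses have the form (3).** Writing $u_j^{2d}=z_j^2$, the function
$$f_i-\tfrac12\sum_j(u_j^{2d}-u_j^2+1)$$
is a quadratic polynomial in the monomials $h_l,\ h_lz_{j(l)}$ $(l\in I_i)$ and $z_j,\ u_j$ $(j\le p)$. Treat these monomials as independent variables. At $\epsilon=0$, the quadratic part is $\frac12\sum_j(z_j^2+u_j^2)$ plus $\alpha_i^{-1}$ times the sum of the homogenizations of the $Q_l$. This form is positive definite.

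For small $\epsilon,\lambda>0$, it stays positive definite after subtracting $\lambda(\|v_i\|^2+\|u\|^2)$. For large $K$, the resulting quadratic polynomial is nonnegative, so it is a sum of squares of affine functions of the monomials. Also, $u_j^{2d}-u_j^2+1$ is a nonnegative univariate polynomial, and hence a sum of squares of polynomials of degree at most $d$. This yields (3).

**The minimizer.** We have $\Phi\ge0$, and $\Phi=0$ forces $u_p=0$, then $u_{p-1}=0$, and so on. By (5), $f$ has a unique global minimizer, with $u^*=0$.

Take $s=u_1$, and take as the other coordinates
$$\epsilon u_{j+1}-u_j^{d(k_j+1)}\quad(j<p),\qquad h_l-P_l/Q_l\quad(l\le mq).$$
This change of coordinates is triangular and invertible. By (5), $f-K$ is comparable to the sum of the squares of the other coordinates plus $\psi^2$, where $\psi=u_p^{d(k_p+1)}$. When the other coordinates vanish, $\psi$ is a nonzero multiple of $s^{\prod_jd(k_j+1)}$. Lemma 3b completes the proof. ∎

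## A.3 Proof of Theorem 2

**Lemma 6.** *Let $f$ be a nonconstant polynomial on $\mathbb C^n$. Suppose that every system $\nabla f(x)=Mx+b$, with $M\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$, has at most $B$ isolated solutions. Then near every critical point $x^*$,*
$$|f-f(x^*)|^B\le C\|\nabla f\|^{B+1}.$$

*Proof.* Assume $f(x^*)=0$. Let $Y\subset\mathbb C^n\times\mathbb P^{n-1}$ be the closure of the graph of $x\mapsto[\nabla f(x)]$, and let $X\to Y$ be its normalization. The projection $\nu:X\to\mathbb C^n$ is proper, and it is an isomorphism over $\{\nabla f\ne0\}$. Locally on $X$, we have $\nabla f\circ\nu=\psi g$, where $\psi$ is a regular function, $g$ is a nowhere vanishing regular vector, and $[g]$ is the map to $\mathbb P^{n-1}$.

Let $E$ be an irreducible component of the divisor locally defined by $\psi$, and let $r$ be its multiplicity. At a general point of $E$, both $X$ and $E$ are smooth and no other component is present. The finite map $E\to Y$ is also an immersion there. Absorbing a unit into $g$, choose holomorphic coordinates $(z,y)\in\mathbb C\times\mathbb C^{n-1}$ centered at such a point, with
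$$\nabla f\circ\nu=z^rg(z,y),\qquad g_0:=g(0,0)\ne0 .$$

*Step 1: $r\le B$.* With derivatives taken at the origin, define linear maps on $\mathbb C\times\mathbb C^{n-1}$ by
$$\Lambda_1(a,b)=\partial_y\nu\,b,\qquad\Lambda_2(a,b)=ra\,g_0+\partial_yg\,b .$$
If both vanish at $(a,b)$, then $b$ lies in the kernel of the differential of $y\mapsto(\nu,[g])(0,y)$. So $b=0$, and then $a=0$. Thus $\Lambda_2$ is injective on $\ker\Lambda_1$. Extend this restriction to an invertible map $T$. Since $\Lambda_2-T$ vanishes on $\ker\Lambda_1$, it equals $M\Lambda_1$ for some matrix $M$.

Consider the equation
$$\lambda^rg(\tau\lambda,y)-g_0-M\bigl(\nu(\tau\lambda,y)-\nu(0,0)\bigr)=0 .$$
It holds at $(\tau,\lambda,y)=(0,1,0)$, where its derivative in $(\lambda,y)$ is $\Lambda_2-M\Lambda_1=T$. The implicit function theorem gives nondegenerate solutions $(\lambda(\tau),y(\tau))$. For small $\tau\ne0$, the map $(\lambda,y)\mapsto\nu(\tau\lambda,y)$ is locally biholomorphic. Hence $x(\tau)=\nu(\tau\lambda(\tau),y(\tau))$ is an isolated solution of
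$$\nabla f(x)=\tau^r\bigl(g_0+M(x-\nu(0,0))\bigr).$$
The map $\tau\mapsto\tau\lambda(\tau)$ is injective near $0$, and $\nu$ is injective where $z\ne0$. So the $r$ values of $\tau$ with a given small nonzero $\tau^r$ give $r$ distinct isolated solutions of one system. This proves $r\le B$.

*Step 2: the inequality.* We have $d(f\circ\nu)=z^r\,g^\top d\nu$. Thus $f\circ\nu$ is constant on $E$, and its difference from that constant vanishes along $E$ to order at least $r+1$. If $E$ meets $\nu^{-1}(x^*)$, the constant is $0$.

At any point of $\nu^{-1}(x^*)$, the quotient $(f\circ\nu)^B/\psi^{B+1}$ therefore has order at least
$$B(r+1)-(B+1)r=B-r\ge0$$
along every component through that point. By normality it is regular there, and so locally bounded. Since $\nu$ is proper, the inequality holds on a neighborhood of $x^*$. ∎

We now use the two-homogeneous Bézout theorem [14]. Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ variables, where equation $l$ has degrees at most $(d_l,d_l')$ in the two groups. The number of isolated complex solutions is at most the coefficient of $a^{n_1}b^{n_2}$ in $\prod_l(d_la+d_l'b)$.

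Take the groups $V$ and $u$. The system in Lemma 6 has $mq$ equations of degrees at most $(1,2d)$, and $p$ equations of degrees at most $(2,2d-1)$. So we may take for $B$ the coefficient of $a^{mq}b^p$ in
$$(a+2db)^{mq}\bigl(2a+(2d-1)b\bigr)^p,$$
which is $\bar N-1$. Restricting Lemma 6 to real points gives (2); the case of constant $f$ is trivial. Finally, $1+(2d-1)^p\le(4d)^p$, so Vandermonde's identity yields
$$\bar N\le(4d)^p\binom{mq+p}{p}\le\bigl(4e\,d\,(1+mq/p)\bigr)^p .\qquad∎$$

## A.4 Proof of Theorem 3

Index the coordinates of $u$ by $0,\dots,p-1$, and put $u_p:=0$. Where $u_0\ne0$, we have $f(V,u)=f(u_0V,u/u_0)$. In the coordinates $\bigl(u_0,\ u_0V,\ (u_j/u_0)_{j\ge1}\bigr)$, the function $f$ therefore does not depend on $u_0$. By Lemma 3a, its KŁ order is that of its restriction to the slice $u_0=1$.

b) Relabel the coordinates so that $u_0^*\ne0$. The restriction belongs to $\mathcal C(m,p-1,1,1)$, so Theorem 2 applies.

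a) Choose $1/\delta\le\zeta_1<\dots<\zeta_{2k+1}$, and let $S(z)=\prod_l(\zeta_l-z)$. For $u\ne0$, put $z_j=u_0u_j/\|u\|^2\in[-\frac12,\frac12]$ for $1\le j\le p-1$, and define
$$\Phi(u)=\sum_{j=1}^{p-1}\frac{(u_{j+1}-u_0z_j^k)^2}{\|u\|^2S(z_j)}\ \ge0 .$$
As polynomials in $z_j$, the numerators have degree $2k<\deg S$. Partial fractions in $z_j$ therefore give
$$\Phi(u)=\sum_{j,l}c_l\,\frac{(u_{j+1}-\zeta_l^ku_0)^2}{\|u\|^2-u_0u_j/\zeta_l},\qquad c_l^{-1}=\zeta_l\prod_{l'\ne l}(\zeta_{l'}-\zeta_l).$$
Exactly $k$ of the $c_l$ are negative. Each denominator equals $\|Xu\|^2$ for an invertible $X$ with $\|X^\top X-I\|\le\delta$. Each term therefore has the form $\pm\langle y,Xu\rangle^2/\|Xu\|^2$ with $y\ne0$.

A client with data $(X,\,y/\sqrt{\alpha_i})$ has
$$\min_vF_i(v,u)=\|y\|^2-\langle y,Xu\rangle^2/\|Xu\|^2 .$$
So one client realizes a negative term, up to a constant. For a positive term, extend $y$ to an orthogonal basis of vectors of length $\|y\|$, and assign the other $p-1$ vectors to $p-1$ clients with the same $X$. By Parseval's identity, their minima sum to that term plus a constant.

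This uses $(p-1)\bigl(k+(k+1)(p-1)\bigr)\le p(p-1)(k+1)$ clients. Give the remaining clients the data $(I,0)$. If $\bar v_i(u)$ is the optimal head, then for $u\ne0$ and a constant $K$,
$$f=K+\Phi(u)+\sum_i\alpha_i\|X_iu\|^2\bigl(v_i-\bar v_i(u)\bigr)^2 .$$
By continuity, $f\ge K$ everywhere. Equality holds at $u^*=(1,0,\dots,0)$ and $v_i^*=\bar v_i(u^*)$.

On the slice $u_0=1$, use the local coordinates
$$s=u_1,\qquad u_{j+1}-z_j^k\quad(1\le j\le p-2),\qquad v_i-\bar v_i(u).$$
Their Jacobian at $x^*$ is triangular and invertible. When all but $s$ vanish, $u_{j+1}=z_j^k$ and $z_j=u_j(1+O(s^2))$. Hence $\psi=z_{p-1}^k$ has exact order $k^{p-1}$ in $s$. By Lemma 3b, the restriction has a valley of order $2k^{p-1}$.

Finally, $\|u\|^2-1$ can replace the unused coordinate $u_0$ near $x^*$. Adding its square gives a valley of the same order in the full space. ∎

## A.5 Proof of Proposition 2

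We extend the Wronskian argument that Kayal and Saha [16] use for square roots.

By the Morse lemma and Lemma 3a, it suffices to treat $\Phi=\sum_i\alpha_i\phi_i$, where $\phi_i(u)$ is the local critical value of $f_i(\cdot,u)$. If $\Phi$ is constant, the KŁ order is $2$. Otherwise it is the vanishing order $N$ of $\Phi-\Phi(u^*)$.

By Bézout's theorem, the graph of $\phi_i$ lies on an irreducible plane curve of degree at most $\beta:=D^{q+1}$. Thus $\phi_i$ has at most $\beta$ conjugate branches. They are locally holomorphic outside at most $\beta^2$ points of $\mathbb C$, and have Puiseux order at least $-\beta$ everywhere, including at infinity.

The constant $1$ and all these branches span a space of dimension $n\le2m\beta$. Choose a basis among them, and let $W\not\equiv0$ be its Wronskian. Monodromy permutes the branches, so some power of $W$ is rational. Hence $\sum_{a\in\mathbb P^1}\operatorname{ord}_aW=0$.

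Suppose that a finite point $a$ is exceptional for $m_a$ clients. At most $m_a\beta$ columns of the Wronskian are singular there, so
$$\operatorname{ord}_aW\ge-m_a\beta(\beta+n).$$
At $a=u^*$, exchange one basis element for $\Phi-\Phi(u^*)$. This multiplies $W$ by a nonzero constant and shows that $N-n$ can be added to the right side. At infinity, $\operatorname{ord}_\infty W\ge-n\beta$. Since $\sum_am_a\le m\beta^2$, summing gives
$$N\le n+n\beta+m\beta^3(\beta+n)\le7m^2\beta^4 .\qquad∎$$

## A.6 Sufficient Descent

*Proof of Lemma 1.* Let $\Delta$ denote the change during round $t$, and fix $i\in\mathcal S^t$. We bound the change of $\mathcal L$ in each step.

The $v_i$-step changes $\mathcal L$ by at most $-\frac{\sigma_i}2\|\Delta v_i\|^2\le-\frac{4\rho}{15}\|\Delta v_i\|^2$.

The $\hat u_i$-subproblem is $\frac{2\rho}3$-strongly convex and has gradient $e_i^{t+1}$ at $\hat u_i^{t+1}$. So this step changes $\mathcal L$ by at most
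$$\langle e_i^{t+1},\Delta\hat u_i\rangle-\tfrac\rho3\|\Delta\hat u_i\|^2\le-\tfrac{4\rho}{15}\|\Delta\hat u_i\|^2+\tfrac{15}{4\rho}\xi_i^t .$$

Since $\pi_i=e_i-\nabla_uF_i(v_i,\hat u_i)$,
$$\|\Delta\pi_i\|\le2\sqrt{\xi_i^t}+\tfrac\rho3\bigl(\|\Delta v_i\|+\|\Delta\hat u_i\|\bigr).\tag{6}$$
By $(a+b)^2\le9a^2+\frac98b^2$, the dual step adds
$$\tfrac1\rho\|\Delta\pi_i\|^2\le\tfrac{36}\rho\xi_i^t+\tfrac\rho4\bigl(\|\Delta v_i\|^2+\|\Delta\hat u_i\|^2\bigr).$$

The server step does not increase $\mathcal L$, and $\gamma\Delta\xi_i\le-41\xi_i^t/\rho$. Summing over the selected clients,
$$G(w^t)-G(w^{t+1})\ge\sum_{i\in\mathcal S^t}\Bigl[\tfrac\rho{60}\bigl(\|\Delta v_i\|^2+\|\Delta\hat u_i\|^2\bigr)+\tfrac1\rho\xi_i^t\Bigr].$$
The bracket is at least $c\|\Delta w_i\|^2$, because $\|(\Delta e_i,\Delta\eta_i)\|^2\le4\xi_i^t$. It is also at least $cR_i(w^t)^2$, by (6), Lipschitz continuity, and the identities
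$$\nabla_vF_i(v_i^{t+1},\hat u_i^t)=-\sigma_i\Delta v_i,\qquad \hat u_i^t-u^t=\Delta\pi_i/\rho-\Delta\hat u_i .\qquad∎$$

## A.7 Relative Error

We first record three properties of $G$. Put $H=\sum_i(\|\hat u_i-u\|^2+\xi_i)$, so that $H\le R^2$.

**Values.** Substitute $\pi_i=e_i-\nabla_uF_i(v_i,\hat u_i)$. Taylor's bound and Young's inequality give
$$\bigl|F_i(v_i,\hat u_i)+\langle\pi_i,\hat u_i-u\rangle-F_i(v_i,u)\bigr|\le\tfrac\rho3\|\hat u_i-u\|^2+\tfrac3{2\rho}\xi_i .$$
This proves the first relation below. The second follows from the definitions and the Lipschitz continuity of $w\mapsto x$.
$$G-(f(x)-f^*)\asymp H,\qquad\|w-w^*\|^2\asymp\|x-x^*\|^2+H .\tag{7}$$
In particular, $w^*$ is a strict local minimizer of $G$, and $G(w^*)=0$.

**Gradients.** Each $R_i$ is the norm of a Lipschitz function of $w$. Near $w^*$,
$$\|\nabla_{w_i}G\|\le CR_i,\qquad\|\nabla f(x)\|\le CR .\tag{8}$$
For the first bound, note that $\nabla_u\mathcal L=0$ at $u=u(w)$. The chain rule then expresses $\nabla_{w_i}G$ linearly, with bounded coefficients, in $\nabla_vF_i(v_i,\hat u_i)$, $\hat u_i-u$, $e_i$ and $\eta_i$. The second bound follows from Lipschitz continuity and
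$$\sum_i\nabla_uF_i(v_i,\hat u_i)=\sum_i\bigl(e_i+\rho(\hat u_i-u)\bigr).$$

**Partial strong convexity.** Let $\dot w$ be a null vector of $\nabla^2G(w^*)\succeq0$, and let $\dot x=(\dot V,\dot u)$ be the induced variation of $x$. By (7), $\dot w$ is also null for the Hessians of $H$ and of $f(x(w))$. Thus $\dot e_i=0$, $\dot\eta_i=0$, the variation of every $\hat u_i$ equals $\dot u$, and $\dot x^\top\nabla^2f(x^*)\dot x=0$.

If $\dot w_j=0$ for some client $j$, then $\dot u=0$. Assumption 2 then gives $\dot V=0$, so $\dot w=0$. Hence, on a small ball $\mathcal B$ about $w^*$, the function $G$ is uniformly strongly convex in $w_A=(w_i)_{i\in A}$ for every proper subset $A\subsetneq[m]$.

*Proof of Lemma 2.* Take a small $r>0$, so that $G>0$ on the closed ball of radius $r$ about $w^*$, except at its center. Suppose that $\|w^0-w^*\|<r/2$, and that $G(w^0)$ is below the minimum of $G$ on the shell $r/2\le\|w-w^*\|\le r$.

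Steps taken near $w^*$ are short. Indeed, the $\hat u_i$-subproblem is strongly convex, so by (6) it suffices to bound $\Delta v_i$. For the losses (3) and (4) and their truncations, $v_i^*$ minimizes $F_i(\cdot,u^*)$ globally, so it is the unique solution of the $v_i$-subproblem at $w^*$. In general we read Assumption 2 as including this uniqueness. It also holds whenever $\sigma_i\ge\alpha_iL_v$, as required in [1], where $L_v$ is the Lipschitz constant of $\nabla_vf_i$ in $v$: the subproblem is then convex and has $v_i^*$ as a strict local minimizer. Since $F_i\ge0$, the solutions of nearby subproblems are bounded, so they tend to $v_i^*$. Thus $\|w^{t+1}-w^t\|\to0$ uniformly as $w^t\to w^*$.

Choose $r'<r/2$ so that steps from the ball of radius $r'$ have length at most $r/2$. Require further that $\|w^0-w^*\|<r'$, and that $G(w^0)$ is below the minimum of $G$ on $r'\le\|w-w^*\|\le r$. Since $G$ does not increase, induction keeps all iterates within distance $r'$ of $w^*$. We may therefore assume that they lie in $\mathcal B$.

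For $t\le T$, let $A=\mathcal S^t\cup\dots\cup\mathcal S^{T-1}$ and $\Gamma=G(w^t)-G(w^T)$. We prove by induction on $|A|$ that

1. $R_i(w^t)^2\le C\Gamma$ for all $i\in A$;
2. $\|w^T-w^t\|^2\le C\Gamma$ if $A\ne[m]$.

The case $A=\emptyset$ is trivial. For $i\in A$, let $\tau\ge t$ be the first round in which $i$ is selected. Rounds $t,\dots,\tau-1$ involve only clients in $A\setminus\{i\}$, so the induction hypothesis gives $\|w^\tau-w^t\|^2\le C\Gamma$. Lemma 1 gives $R_i(w^\tau)^2\le C\Gamma$. Claim 1 follows because $R_i$ is Lipschitz.

If $A\ne[m]$, then $w^T-w^t$ is supported on $A$, and partial strong convexity gives
$$0\ge G(w^T)-G(w^t)\ge-\|\nabla_{w_A}G(w^t)\|\,\|w^T-w^t\|+c\|w^T-w^t\|^2 .$$
Claim 2 follows from (8) and claim 1. The induction has at most $m$ levels, so the constants do not depend on the schedule.

Finally, apply claim 1 to a whole epoch, claim 2 to its proper initial segments, and Lemma 1 to its last round. ∎

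## A.8 Proof of Theorem 4

Put $D_k=\|w^{t_k}-w^*\|$.

a) If $E_k=0$, the iterates equal $w^*$ from round $t_k$ on. So assume that all $E_k>0$. By (2), (7) and (8), $E_k\le CR(w^{t_k})^{N/(N-1)}$. Lemma 2 then gives
$$E_k-E_{k+1}\ge cE_k^{2-2/N}.\tag{9}$$
With $a=1-2/N$, convexity yields $E_{k+1}^{-a}-E_k^{-a}\ge ac$. Hence $E_k=O(k^{-N/(N-2)})$, and $w^t\to w^*$.

By Lemma 2, (9) and concavity,
$$\|w^{t_{k+1}}-w^{t_k}\|\le C\,\frac{E_k-E_{k+1}}{E_k^{1-1/N}}\le C\bigl(E_k^{1/N}-E_{k+1}^{1/N}\bigr).$$
Summing gives $D_k\le CE_k^{1/N}$. Within epoch $k$, we have $\|w^t-w^*\|\le D_k+C\sqrt{E_k}$ and $f(x^t)-f^*\le E_k$. This proves a).

b) At a valley of order $N$,
$$c\|x-x^*\|^N\le f(x)-f^*\le C\|\nabla f(x)\|^2+C\|x-x^*\|^N.\tag{10}$$
By (7), (8), (10) and Lemma 2, there are constants $C_1\ge1$ and $C_2$ such that
$$E_k\le C_1(E_k-E_{k+1})+C_1D_k^N,\qquad|D_{k+1}-D_k|\le C_2\sqrt{E_k}.$$
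Put $K=2C_1$ and $\kappa=1-1/K\in[\frac12,1)$. The first inequality implies
$$E_{k+1}\le\kappa\max\{E_k,\;KD_k^N\}.\tag{11}$$

*The initial set.* Choose $\epsilon_0>0$ with $C_2\sqrt{\epsilon_0}\le(1-\sqrt\kappa)/2$, and let
$$\Omega=\{w:\ \|w-w^*\|<r_0,\ \ G(w)<\epsilon_0\|w-w^*\|^2\}.$$
By Lemma 2, we can take $r_0$ so small that part a) applies and every trajectory from $\Omega$ satisfies
$$1-C_2\sqrt K\,D_k^{N/2-1}\ge\kappa^{1/N}\quad\text{for all }k.\tag{12}$$

The set $\Omega$ is open. To see that it is nonempty, let $(\bar V,\bar u)$ have valley coordinates $(s,0)$ with $s\ne0$, and put $w_i=(\bar v_i,\bar u,0,0)$. Since $u(w)$ minimizes $\mathcal L$ in $u$,
$$G(w)\le f(\bar V,\bar u)-f^*=s^N .$$
Also $\|w-w^*\|\asymp|s|$, so $w\in\Omega$ for small $s$. The part of $\Omega$ where all $\eta_i>0$ is therefore nonempty and accumulates at $w^*$. It corresponds to an open set of initializations $(v_i,\hat u_i,\pi_i,\xi_i)_i$.

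*The iterates enter the valley.* Start in $\Omega$. As long as $E_k>KD_k^N$, inequality (11) shrinks $E_k$ by the factor $\kappa$. Over this period, $D_k$ changes in total by at most $C_2\sqrt{E_0}/(1-\sqrt\kappa)\le D_0/2$. The period must therefore end at some $k_1$, with $E_{k_1}\le KD_{k_1}^N$ and $D_{k_1}>0$.

*They stay in it.* If $E_k\le KD_k^N$, then (12) gives $D_{k+1}\ge\kappa^{1/N}D_k$. By (11), $E_{k+1}\le\kappa KD_k^N\le KD_{k+1}^N$. Thus
$$E_k\le KD_k^N\quad\text{and}\quad D_{k+1}\ge D_k/2>0\qquad\text{for all }k\ge k_1.\tag{13}$$

*They move slowly.* By part a), $D_k\le D_{k_1}/2$ for large $k$. Let $j\in[k_1,k)$ be the last index with $D_j\ge2D_k$. By (13), $D_j\le2D_{j+1}<4D_k$. The Cauchy–Schwarz inequality and Lemma 2 give
$$D_k^2\le(D_j-D_k)^2\le(k-j)\sum_{l=j}^{k-1}\|w^{t_{l+1}}-w^{t_l}\|^2\le CkE_j\le CkD_k^N .$$
Hence $D_k\ge ck^{-1/(N-2)}$.

*From states to models.* At round $t_k$, Lemma 2 and (13) give $H\le R^2\le CE_k=o(D_k^2)$. By (7), $\|x-x^*\|\asymp D_k$. Since $\nabla_V^2f(x^*)\succ0$, inequality (8) gives
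$$\|V-V^*\|\le C\|u-u^*\|+C\|\nabla_Vf(x)\|\le C\|u-u^*\|+o(D_k).$$
Thus $\|u-u^*\|\asymp D_k$. During epoch $k$ the state moves by $O(\sqrt{E_k})=o(D_k)$, so the same holds for all $t_k\le t\le t_{k+1}$. The left inequality in (10) gives the lower bound on $f(x^t)-f^*$, and part a) gives both upper bounds. ∎
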